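\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amsthm,amssymb,dsfont,enumerate}
\usepackage{algorithm,algorithmic}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\un}{\mathds{1}}
\newcommand{\ps}[1]{\langle #1\rangle}
\newcommand{\bP}{\mathbb P}
\newcommand{\bE}{\mathbb E}
\newcommand{\bR}{\mathbb R}
\newcommand{\cV}{\mathcal V}
\newcommand{\cG}{\mathcal G}
\newcommand{\cS}{\mathcal S}
\newcommand{\xrs}{x^{\rm RS}}

\title{Optimal Post-Processing of Random Search,\\ from Isolated Minimizers to Manifolds of Minimizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $n$ evaluations made by a random search can be combined into an estimate that is more accurate than the best sample. For a $C^4$ objective on $\bR^d$ with a unique nondegenerate minimizer, Dragomir, Portier and Priser reach the mean squared error $n^{-4/(d+2)}$ in this way. They leave open the case of Polyak--{\L}ojasiewicz functions, whose minimizers form a manifold.

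We determine the best possible exponent. If the objective is $C^s$, $s\ge4$, and grows quadratically away from a manifold of minimizers of codimension $k\ge2$, then the minimax mean squared distance to this manifold is $n^{-2\kappa+o(1)}$, where
\[
\kappa=\max\Big\{\frac1k,\ \frac{s-2}{d}+\frac{k}{(k-1)d+k}\Big\}.
\]
For a unique minimizer and $s=4$ the rate is $n^{-6/d}$, up to constant factors. For $k<d$ it is polynomially faster than the classical rate of surrogate models, because one can exploit rare clusters of samples. When the first term is the larger one, no post-processing improves the exponent of plain random search.
\end{abstract}

\section{Introduction}

Our goal is to locate a point of
\[
S:=\operatorname*{arg\,min}_{x\in\bR^d}f(x)
\]
from exact values of a function $f$ that need not be convex. We write $f^*=\min f$ and measure errors by $D(x):=\operatorname{dist}(x,S)$. The data are those of a random search: i.i.d.\ points $X^1,\dots,X^n$ with density $q_0$, and the values $f(X^i)$. The sample with the lowest value is denoted by $\xrs$.

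When $S=\{x^*\}$ and $\nabla^2f(x^*)\succ0$, the squared error of $\xrs$ is of order $n^{-2/d}$. Dragomir, Portier and Priser \cite{DPP26} replace $\xrs$ by the average of the samples with weights $e^{-\alpha f(X^i)}/q_0(X^i)$, a method they call LISO. For $f\in C^4$ and $\alpha\propto n^{2/(d+2)}$, their main theorem gives
\begin{equation}\label{eq:liso}
\bE|x_n-x^*|^2=\mathcal O\big(n^{-4/(d+2)}\big).
\end{equation}
Their bound for an adaptive variant is of the same order. Uniqueness of the minimizer is essential to the method: if $f$ is the squared distance to a circle, the weighted average estimates the center. They single out Polyak--{\L}ojasiewicz (PL) functions as an open problem.

\paragraph{Contributions.} We use the same data as LISO and make no further evaluation of $f$. Let $s$ be the smoothness of $f$ and $k$ the codimension of $S$.
\begin{itemize}
\item A basic scheme has mean squared error $\mathcal O(n^{-2(s-1)/d})$ for every $k$. It replaces the right-hand side of \eqref{eq:liso} by $\mathcal O(n^{-6/d})$. For $k=d$ this is optimal up to a constant.
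\item For $2\le k<d$, a second scheme attains the strictly better rate $n^{-2\kappa}$ of the abstract, up to logarithms.
\item No estimator has a better exponent, whatever the bounded sampling density. For instance, if $s=4$ and $k=2$, the exponent of $\xrs$ can be improved exactly when $d\le7$.
\end{itemize}
The last two points are the main novelty.

\paragraph{Key idea: trilateration from a cluster.} Typical samples are a distance $h\approx n^{-1/d}$ apart. A polynomial fitted at this scale recovers $\nabla f$ within $h^{s-1}$ and $\nabla^2f$ within $h^{s-2}$. The first estimate locates all of $S$ within $h^{s-1}$. But we need only \emph{one} point of $S$, and we may choose where to look for it. Somewhere along $S$, a ball of radius
\[
r\approx n^{-k/((k-1)d+k)}\ll h
\]
happens to contain $k$ samples. Their values measure their distances to $S$ in the metric of the Hessian, with relative error $h^{s-2}$. These $k$ distances determine the $k$ normal coordinates of $S$ within $rh^{s-2}$. The lower bound shows that, apart from a single sample lying very close to $S$, no other accident in the sample is more useful.

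\paragraph{Related work.} The closest work is \cite{DPP26}. The rate \eqref{eq:liso} was also obtained by Meunier et al.\ \cite{MLCT21}, who average the best points of a uniform sample and likewise assume a unique minimizer.

Minimizing a smooth surrogate is a classical approach \cite{Nov88,Bul11,RMB20}. Scattered data approximation \cite{Wen04} recovers $\nabla f$ uniformly within $(\log n/n)^{(s-1)/d}$, which leads to the squared error $(\log n/n)^{2(s-1)/d}$. The exponent of our basic scheme is therefore the expected one. That scheme only adds the removal of the logarithm, under assumptions that are local around $S$. The dependence of random search on an effective dimension was stressed by Bergstra and Bengio \cite{BB12}; here it gives $n^{-2/k}$. To our knowledge, the smaller of these two bounds was the best guarantee available for $k<d$.

With noisy evaluations the rates are different; see \cite{WBS18,AGT22,PTPK26}. Sequential methods can converge exponentially fast \cite{BGV19}, but they choose new points and so do not address post-processing.

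Our proofs borrow three classical tools: norming sets \cite{JSW99}, Kergin's bounded interpolation \cite{Ker80}, and products of elementary matrix factors in the style of Potapov \cite{Pot55}. We prove the versions that we need.

\section{Algorithms}

Both schemes use the same local fit. Let $K=4d(s-1)^2$, and cut the cube $x+[-h,h]^d$ into $K^d$ equal subcubes. The cube is \emph{filled} if each subcube contains a sample. In that case we keep the first sample of each subcube, and let $P_{x,h}$ be the least-squares fit to $f$ at these points among polynomials of degree at most $s-1$. All choices below are made measurably.

\begin{algorithm}[ht]
\caption{Basic scheme}\label{algo:basic}
\begin{algorithmic}
\STATE \textbf{Input:} $(X^i,f(X^i))_{i\le n}$, smoothness $s$
\STATE Let $x^0$ be the best of the first $\lceil n/2\rceil$ samples
\STATE Let $h$ be the smallest number in $\{1,\frac12,\frac14,\dots\}$ for which $x^0+[-h,h]^d$ is filled (if there is none, set $h=1$ and return $x^0$)
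\STATE \textbf{Output:} a minimizer $x_n$ of $|\nabla P_{x^0,h}(z)|+|z-x^0|^{s-1}$ over $|z-x^0|\le1$
\end{algorithmic}
\end{algorithm}

The penalty in Algorithm~\ref{algo:basic} keeps the output from sliding along $S$ to a place where the fit is inaccurate.

Algorithm~\ref{algo:cluster} is meant for $2\le k<d$. With $m=d-k$, it uses the scales
\begin{equation}\label{eq:scales}
L=\log n,\quad \nu=\frac{L^2}{n},\quad h=\nu^{1/d},\quad r=\nu^{k/(kd-m)},\quad \delta=\nu^{1/k},\quad \eta=h^{s-2}.
\end{equation}
Note that $kd-m=(k-1)d+k$. For a differentiable function $g$ we write
\[
R_g(y,z):=g(y)-g(z)-\ps{\nabla g(z),y-z}.
\]

\begin{algorithm}[ht]
\caption{Cluster scheme}\label{algo:cluster}
\begin{algorithmic}
\STATE \textbf{Input:} $(X^i,f(X^i))_{i\le n}$, smoothness $s$, codimension $k$
\STATE If $\delta\le r\eta$, return $\xrs$
\STATE Call a sample $x$ \emph{elite} if $f(x)\le f(\xrs)+h^2$. Compute $P_x:=P_{x,h}$ for each elite sample (if one of these cubes is not filled, return $\xrs$)
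\STATE Let $z_0$ minimize $|\nabla P_{\xrs}(z)|$ over $|z-\xrs|\le\delta$, and set $\hat f=f(\xrs)-R_{P_{\xrs}}(\xrs,z_0)$
\STATE Look for $z\in\bR^d$ and elite samples $Y^1,\dots,Y^k$ within distance $r$ of $z$ such that, with $P=P_{Y^1}$:
\STATE \quad (a) $|\nabla P(z)|\le Lh\eta$
\STATE \quad (b) the $d\times k$ matrix with columns $\nabla^2P(z)(Y^i-z)$ has least singular value at least $r/L$
\STATE \quad (c) $|f(Y^i)-R_P(Y^i,z)-\hat f|\le Lr^2\eta$ for $i=1,\dots,k$
\STATE \textbf{Output:} $x_n=z$ if such a point exists, and $x_n=\xrs$ otherwise
\end{algorithmic}
\end{algorithm}

\paragraph{Complexity.} The $n$ evaluations can be made in parallel. Neither scheme uses $q_0$ or any bound on $f$. For each $k$-tuple of samples, (a)--(c) is a system of polynomial inequalities in $z$ whose size does not depend on $n$. The number of arithmetic operations is thus polynomial in $n$ for fixed $d$ and $s$. It is at least exponential in $d$, whereas LISO needs only $\mathcal O(dn)$ operations.

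\section{Theoretical analysis}

\subsection{Informal statement of main result}

Fix integers $s\ge4$ and $1\le k\le d$, let $m=d-k$, and fix $\lambda,\rho\in(0,1]$ and $M\ge1$.

\begin{assumption}\label{hyp:f}
The function $f$ is Borel, and $S$ is a nonempty compact $C^1$ submanifold of dimension $m$ without boundary (a finite set if $m=0$). Moreover:
\begin{enumerate}[(i)]
\item $f(x)-f^*\ge\lambda\min\{D(x),\rho\}^2$ for all $x\in\bR^d$;
\item on $\{D<\rho\}$, $f$ is $C^s$ and $\|\nabla^jf\|\le M$ for $2\le j\le s$;
\item for $0<\tau\le\rho$, $S$ contains at least $\lambda\tau^{-m}$ points at mutual distances greater than $2\tau$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{hyp:q}
We have $q_0\ge\lambda$ on $\{D<\rho\}$, and $\int D^2q_0\le M$.
\end{assumption}

Any fixed manifold satisfies (iii) once $\lambda$ is small, so this condition only serves to make constants uniform. Near a minimizer of a $C^2$ function, quadratic growth is equivalent to the PL inequality, and it forces $S$ to be a manifold \cite{RB23}. The global PL inequality implies (i) \cite{KNS16}. Assumption~\ref{hyp:f} therefore covers the $C^s$ PL functions whose set of minimizers is compact and of constant dimension. It also allows arbitrary local minima away from $S$.

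The setting of \eqref{eq:liso} is the case $s=4$, $k=d$. The hypotheses of \cite{DPP26} imply ours as soon as $\inf_{|x-x^*|\ge1}f>f^*$. This usual separation condition follows from their hypothesis $e^{-(f-f^*)}\le c_0q_0$ whenever $q_0$ vanishes at infinity.

\begin{theorem}[informal]\label{th:informal}
Let $2\le k\le d$ and let $q_0$ be bounded. Under Assumptions~\ref{hyp:f} and~\ref{hyp:q}, the smallest worst-case value of $\bE D(x_n)^2$ that an estimator can achieve is $n^{-2\kappa+o(1)}$, where
\begin{equation}\label{eq:kappa}
\kappa=\max\Big\{\frac1k,\ \frac{s-2}{d}+\frac{k}{kd-m}\Big\}.
\end{equation}
For $k=d$ it is of exact order $n^{-2(s-1)/d}$.
\end{theorem}

The precise statements are Theorems~\ref{th:basic}, \ref{th:cluster} and~\ref{th:lower}. In the upper bounds, $c$, $C$ and $n_0$ are positive constants that depend only on $(d,s,\lambda,\rho,M)$ and may change from line to line.

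\subsection{Local approximation}

The next three lemmas describe the landscape near $S$, the best sample, and the local fit. They hold under Assumptions~\ref{hyp:f} and~\ref{hyp:q} and are proved in Appendix~\ref{app:lemmas}.

\begin{lemma}\label{lem:geom}
If $D(x)<\rho$, then $f(x)-f^*\le MD(x)^2$. There is a constant $\rho_0>0$ such that $|\nabla f(x)|\ge\lambda D(x)$ whenever $D(x)\le\rho_0$. For $x\in S$, the range of $\nabla^2f(x)$ is the normal space of $S$ at $x$, and its $k$ nonzero eigenvalues lie in $[2\lambda,M]$.
\end{lemma}

\begin{lemma}\label{lem:best}
For $0<\tau\le\rho/2$,
\[
\bP(D(\xrs)>\tau)\le e^{-cn\tau^k},\qquad
\bE\Big[\max_{i\le n}D(X^i)^2\,\un_{\{D(\xrs)>\tau\}}\Big]\le Mn\,e^{-c(n-1)\tau^k}.
\]
In particular, $\bE D(\xrs)^2\le Cn^{-2/k}$.
\end{lemma}

\begin{lemma}\label{lem:fit}
Suppose that $D(x)\le\rho/2$, that $\sqrt d\,h<\rho/2$, and that $x+[-h,h]^d$ is filled. Then for $|z-x|<\rho/2$ and $j=1,2$,
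\[
\|\nabla^j(P_{x,h}-f)(z)\|\le C\,(h+|z-x|)^{s-j}.
\]
\end{lemma}

\subsection{Analysis of the basic scheme}

\begin{theorem}\label{th:basic}
Let Assumptions~\ref{hyp:f} and~\ref{hyp:q} hold, with any $1\le k\le d$. For $n\ge n_0$, the output of Algorithm~\ref{algo:basic} satisfies
\[
\bE D(x_n)^2\le C\,n^{-2(s-1)/d}.
\]
\end{theorem}

For $s=4$ and $S=\{x^*\}$, we obtain $\bE|\varphi(x_n)-\varphi(x^*)|^2=\mathcal O(n^{-6/d})$ for every Lipschitz function $\varphi$.

\paragraph{Proof ideas.} The error is at most $C(h+D(x^0))^{s-1}$. The fit is needed at a single location, which is independent of half of the sample. Hence $nh^d$ has an exponential tail, and no logarithm appears. The proof is in Appendix~\ref{app:basic}.

\subsection{Analysis of the cluster scheme}

\begin{theorem}\label{th:cluster}
Let Assumptions~\ref{hyp:f} and~\ref{hyp:q} hold with $2\le k<d$, and let $\kappa$ be given by \eqref{eq:kappa}. For $n\ge n_0$, the output of Algorithm~\ref{algo:cluster} satisfies
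\[
\bE D(x_n)^2\le C\,(\log n)^{4+4\kappa}\,n^{-2\kappa}.
\]
\end{theorem}

Since $k/(kd-m)>1/d$, we have $\kappa>(s-1)/d$. This is a polynomial gain over Theorem~\ref{th:basic}.

\paragraph{Proof ideas.} Trilateration meets two obstacles. First, a value of $f$ gives a distance only if $f^*$ is known. We estimate $f^*$ within $h\delta\eta$ from the best sample, which may be far from the cluster. Second, $k$ spheres in $\bR^k$ meet in two points, and test (a) must discard the wrong one. Both steps succeed because $h\delta\le r^2$, and this is where $k\ge2$ is used. The proof is in Appendix~\ref{app:cluster}.

\subsection{Lower bounds}

An \emph{estimator} is any measurable function of $(X^i,f(X^i))_{i\le n}$ and of independent randomness. It may depend on $q_0$, $s$, $k$ and the constants of the class.

\begin{theorem}\label{th:lower}
There are $\lambda,\rho,M$, depending only on $d$ and $s$, with the following property. Let $\mathcal F$ be the class of functions that satisfy Assumption~\ref{hyp:f} and have $S\subset B(0,2)$, and let $q_0$ be any bounded density.
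\begin{enumerate}[(1)]
\item If $k=d$, there is $c>0$ such that, for all large $n$,
\[
\inf_{\hat x}\sup_{f\in\mathcal F}\bE D(\hat x)^2\ge c\,n^{-2(s-1)/d}.
\]
\item If $2\le k<d$ and $\kappa'>\kappa$, then for all large $n$,
\[
\inf_{\hat x}\sup_{f\in\mathcal F}\bE D(\hat x)^2\ge n^{-2\kappa'}.
\]
\end{enumerate}
\end{theorem}

After decreasing $\lambda$ and increasing $M$, a Gaussian $q_0$ satisfies Assumption~\ref{hyp:q} for all $f\in\mathcal F$. The upper and lower bounds thus apply to the same problem.

\paragraph{Proof ideas.} Part (1) is the standard argument of hiding a bump between the samples. That argument fails in part (2), since the estimator may answer anywhere on $S$, and in particular next to the samples. We instead take $f=|\Psi|^2$, where $\Psi:\bR^d\to\bR^k$ is randomly perturbed along the whole manifold. To first order, a change $V$ of $\Psi$ is invisible if $\ps{\Psi(X^i),V(X^i)}=0$ for all $i$. This is one constraint per sample on a field with $k$ components. A determinant identity shows that the constraints can be shared among the components: a sample at rescaled distance $\tau$ reduces the available displacement by a factor $\tau^{1/k}$ rather than $\tau$. Finally, we correct $V$ so that the data are preserved exactly and the prior is almost preserved. The proof is in Appendix~\ref{app:lower}.

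\section{Comparison of the rates}

We report no simulations. The table gives the exponent $a$ of the guarantee $\bE D(x_n)^2\le n^{-a+o(1)}$ for $s=4$. A dash means that the method does not apply.

\begin{center}
\begin{tabular}{cc|cccc}
$d$&$k$&best sample&LISO \cite{DPP26}&Theorem~\ref{th:basic}&optimal ($2\kappa$)\\\hline
4&4&$1/2$&$2/3$&$3/2$&$3/2$\\
8&8&$1/4$&$2/5$&$3/4$&$3/4$\\
4&2&$1$&--&$3/2$&$5/3$\\
6&2&$1$&--&$1$&$7/6$\\
8&2&$1$&--&$3/4$&$1$
\end{tabular}
\end{center}

The first two rows are the setting of \eqref{eq:liso}. In the next two, clusters beat both the best sample and the surrogate. In the last one, the best sample already has the optimal exponent.

\section{Discussion}

We have identified the exponent at which a random search can locate a minimizer, for isolated minimizers and for manifolds of codimension at least two.

Two gaps remain. For hypersurfaces ($k=1<d$), Theorem~\ref{th:basic} and Lemma~\ref{lem:best} apply, but we do not determine the optimal exponent. In that case $h\delta\le r^2$ fails, and our estimate of $f^*$ is too coarse. For $2\le k<d$, our upper and lower bounds differ by a factor $n^{o(1)}$.

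The results concern exact evaluations in fixed dimension, and our constants grow quickly with $d$. Averaging may well remain preferable at moderate budgets. Theorem~\ref{th:lower} concerns i.i.d.\ sampling from a bounded density, and says nothing about structured or sequential designs.

\newpage
\appendix

\section{Proof of Theorem~\ref{th:basic}}\label{app:basic}

Let $T=h+D(x^0)$, and let $\tau_0<1$ be a small constant. Suppose first that $T\le\tau_0$, so that $P=P_{x^0,h}$ is defined. Let $x^*\in S$ be nearest to $x^0$. Since $\nabla f(x^*)=0$, the definition of $x_n$ and Lemma~\ref{lem:fit} give
\[
|\nabla P(x_n)|+|x_n-x^0|^{s-1}\le|\nabla P(x^*)|+|x^*-x^0|^{s-1}\le CT^{s-1}.
\]
Thus $|x_n-x^0|\le CT$. For $\tau_0$ small enough, Lemmas~\ref{lem:geom} and~\ref{lem:fit} apply at $x_n$, and
\[
\lambda D(x_n)\le|\nabla f(x_n)|\le|\nabla P(x_n)|+CT^{s-1}\le CT^{s-1}.
\]

We now bound the tail of $T$. Let $\tau\le\tau_0$, and take the dyadic number $h'\in(\tau/4,\tau/2]$. Condition on the first $\lceil n/2\rceil$ samples, and suppose that $D(x^0)\le\tau/2$. Each subcube of $x^0+[-h',h']^d$ has $q_0$-mass at least $c\tau^d$. The remaining samples therefore fill this cube with probability at least $1-K^de^{-cn\tau^d}$. Applying Lemma~\ref{lem:best} to the first half of the sample, and using $\tau^k\ge\tau^d$, we get
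\[
\bP(T>\tau)\le Ce^{-cn\tau^d}.
\]
Integration gives $\bE[T^{2(s-1)}\un_{\{T\le\tau_0\}}]\le Cn^{-2(s-1)/d}$.

On $\{T>\tau_0\}$ we use $D(x_n)\le1+D(x^0)$. By the tail bound and the second inequality of Lemma~\ref{lem:best}, this event contributes at most $Cne^{-cn}$. \qed

\section{Proof of Theorem~\ref{th:cluster}}\label{app:cluster}

If $\delta\le r\eta$, then $\kappa=1/k$ and Lemma~\ref{lem:best} concludes. Assume from now on that $r\eta<\delta$, so that $r\eta=\nu^\kappa$. Since $kd-m=k^2+(k-1)m$ lies strictly between $k^2$ and $kd$, we have $\delta=o(r)$, $r=o(h)$ and $nr^d=o(1)$. The identity
\[
(d+k)(kd-m)-2k^2d=(d-k)\big((k-1)d-k\big)\ge0
\]
shows that
\begin{equation}\label{eq:ineq}
h\delta\le r^2,\qquad\text{and hence}\qquad \frac{h\eta}{r}\le\frac{r\eta}{\delta}=\nu^{\kappa-1/k}=o(L^{-2}).
\end{equation}

\subsection{A good event}

Let $\beta=\lambda/(4Mk)$, and let $\mathcal E$ be the event on which the following hold.
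\begin{enumerate}[(E1)]
\item $D(\xrs)\le\delta$.
\item The cube $X^i+[-h,h]^d$ is filled for every sample with $D(X^i)\le\rho/2$.
\item There are $z^*\in S$, an orthonormal basis $e_1,\dots,e_k$ of the normal space at $z^*$, and samples $Y^i\in B(z^*+\frac r2e_i,\beta r)$ for $i=1,\dots,k$.
\end{enumerate}
By Lemma~\ref{lem:best}, (E1) fails with probability at most $e^{-cL^2}$. Conditioning on each $X^i$ in turn shows that (E2) fails with probability at most $nK^de^{-cL^2}$.

For (E3), Assumption~\ref{hyp:f}(iii) gives at least $\lambda r^{-m}$ disjoint balls of radius $r$ centered on $S$. In each of them, fix $k$ small balls as in (E3). All the small balls are disjoint. Suppose for a moment that the number of samples is Poisson with mean $n/2$. The small balls are then occupied independently, each with probability at least $cnr^d$. So (E3) fails with probability at most
\[
\exp\big(-cr^{-m}(nr^d)^k\big)=\exp(-cL^{2k}).
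\]
The Poisson variable is at most $n$ with probability at least $1/2$, and (E3) is preserved when samples are added. With $n$ samples, the failure probability is thus at most twice as large. Altogether, $\bP(\mathcal E^c)\le Cne^{-cL^2}$.

\subsection{End of the proof}

We work on $\mathcal E$, with $n$ large. An elite sample $x$ has $f(x)-f^*\le M\delta^2+h^2$, so $D(x)\le Ch$ and $P=P_x$ is defined. By Lemma~\ref{lem:fit}, on $B(x,h)$,
\begin{equation}\label{eq:fit}
|\nabla(P-f)|\le Ch\eta,\qquad\|\nabla^2(P-f)\|\le C\eta .
\end{equation}
Consequently, for $y,z\in B(x,h)$,
\begin{equation}\label{eq:breg}
\big|f(y)-R_P(y,z)-f(z)-\ps{\nabla f(z),y-z}\big|=|R_{f-P}(y,z)|\le C\eta|y-z|^2 .
\end{equation}

\paragraph{The estimate of $f^*$.} The closed ball of radius $\delta$ around $\xrs$ meets $S$, so \eqref{eq:fit} gives $|\nabla f(z_0)|\le Ch\eta$. By Lemma~\ref{lem:geom}, $D(z_0)\le\min\{2\delta,Ch\eta\}$, and thus $f(z_0)-f^*\le Ch\eta\delta$. Now \eqref{eq:breg} and \eqref{eq:ineq} give
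\begin{equation}\label{eq:fhat}
|\hat f-f^*|\le Ch\eta\delta\le Cr^2\eta .
\end{equation}

\paragraph{Some point passes the tests.} Take $z^*$ and $Y^1,\dots,Y^k$ from (E3). These samples are elite, because $Mr^2\le h^2$. Test (a) follows from \eqref{eq:fit}, and test (c) from \eqref{eq:breg} and \eqref{eq:fhat}. By Lemma~\ref{lem:geom}, the matrix with columns $\nabla^2f(z^*)(Y^i-z^*)$ has least singular value at least $\lambda r-M\sqrt k\beta r\ge\lambda r/2$. Replacing $\nabla^2f$ by $\nabla^2P$ changes this value by at most $C\eta r$, so (b) holds.

\paragraph{Every point that passes the tests is accurate.} Let $z,Y^1,\dots,Y^k$ satisfy (a)--(c). Let $x^*\in S$ be nearest to $z$, and put $v=z-x^*$ and $H=\nabla^2f(x^*)$. The vector $v$ is normal to $S$ at $x^*$. Since $D(z)\le Ch$, test (a), \eqref{eq:fit} and Lemma~\ref{lem:geom} give $|v|\le CLh\eta$. By \eqref{eq:ineq}, $|v|=o(r/L)$.

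Let $A$ be the matrix with columns $H(Y^i-z)$. We have $\|\nabla^2P(z)-H\|\le C(\eta+|v|)=o(1/L)$. By (b), the least singular value of $A$ is at least $r/(2L)$. Its $k$ columns lie in the normal space at $x^*$, so they span it, and
\[
|A^\top v|\ge r|v|/(2L).
\]
On the other hand, (c), \eqref{eq:breg} and \eqref{eq:fhat} give
\[
|f(z)-f^*+\ps{\nabla f(z),Y^i-z}|\le CLr^2\eta .
\]
Here $f(z)-f^*\le M|v|^2$ and $|\nabla f(z)-Hv|\le M|v|^2$. Therefore
\[
\frac{r|v|}{2L}\le|A^\top v|\le C\big(Lr^2\eta+|v|^2\big).
\]
The last term can be absorbed because $|v|=o(r/L)$. We conclude that $D(x_n)\le CL^2r\eta=CL^2\nu^\kappa$ on $\mathcal E$.

\paragraph{The complement of $\mathcal E$.} Let $\tau_1=\frac\rho2\sqrt{\lambda/M}$. The output is always within distance $1$ of an elite sample. If $D(\xrs)\le\tau_1$, every elite sample has $f-f^*<\lambda\rho^2$, and so $D(x_n)\le2$. Otherwise we use $D(x_n)\le1+\max_iD(X^i)$ and Lemma~\ref{lem:best}. This gives
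\[
\bE[D(x_n)^2\un_{\mathcal E^c}]\le4\bP(\mathcal E^c)+Cne^{-cn},
\]
which decays faster than any power of $n$. \qed

\section{Proof of Theorem~\ref{th:lower}}\label{app:lower}

Fix a smooth function $\chi:\bR^d\to[0,1]$ that equals $1$ on $\{|z|\le1/2\}$ and $0$ on $\{|z|\ge1\}$.

\subsection{Isolated minimizers}

Choose $h$ so that $n\|q_0\|_\infty\operatorname{vol}B(0,h)=1/2$, and let
\[
f_0(x)=|x|^2,\qquad f_1(x)=|x|^2-2h^{s-1}x_1\chi(x/h).
\]
For $j\le s$ we have $\|\nabla^j(f_1-f_0)\|\le C_{d,s}h^{s-j}$. Hence, for large $n$, $\nabla^2f_1\succeq I$, the minimizer of $f_1$ is $(h^{s-1},0,\dots,0)$, and both functions belong to $\mathcal F$ for suitable $\lambda,\rho,M$. With probability at least $1/2$, no sample falls in $B(0,h)$, and the estimator gives the same answer for both functions. One of the two risks is therefore at least $h^{2(s-1)}/8$. This proves part (1).

\subsection{The prior}

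From now on $2\le k<d$. Fix $\gamma\in(0,1)$. The constants $c,C$ may now depend on $d$, $s$, $\gamma$ and $\|q_0\|_\infty$, and $n$ is large. We keep $L=\log n$, but replace the other scales of \eqref{eq:scales} by
\[
h=n^{-\frac{1+\gamma}{d}},\quad t=h^{\frac{m+\gamma}{kd-m}},\quad\delta=h^{\frac{m+\gamma}{k}},\quad
\eta=\min\Big\{h^{s-2+\gamma},\frac\delta t\Big\},\quad\varepsilon=\frac{h\eta t}{20}.
\]
Then $20\varepsilon=\min\{h^{s-1+\gamma}t,h\delta\}=n^{-\kappa_\gamma}$, where $\kappa_\gamma\to\kappa$ as $\gamma\to0$. It therefore suffices to prove that every estimator satisfies
\begin{equation}\label{eq:goal}
\sup_{f\in\mathcal F}\bP\big(D(\hat x)>\varepsilon\big)\ge c/L .
\end{equation}
Since $kd-m>2k$, the ratio $\delta/t^2$ is a positive power of $h$. Hence
\begin{equation}\label{eq:small}
\eta L=o(t),\qquad \eta L=o(h^{s-2}).
\end{equation}

Write $x=(x',x'')\in\bR^{m+1}\times\bR^{k-1}$, and let $\Psi_0(x)=(|x'|-1,x'')\in\bR^k$. Its zero set $S_0$ is an $m$-dimensional sphere, and $|\Psi_0|=\operatorname{dist}(\cdot,S_0)$. Let $\{x_b\}$ be a maximal $h/4$-separated subset of $S_0$. There are at most $Ch^{-m}$ \emph{cells} $B(x_b,h)$, and they have bounded overlap.

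Let $J=\lceil2/\gamma\rceil$. Let $\cV$ be the space of polynomial maps $\bR^d\to\bR^k$ of degree at most $J$, with the Euclidean norm $\|\cdot\|$ of the coefficients. For $\theta=(\Theta_b)_b$ with $\Theta_b\in\cV$, set
\[
G_\theta(x)=h\eta\sum_b(\chi\Theta_b)\Big(\frac{x-x_b}h\Big),\qquad\Psi_\theta=\Psi_0+G_\theta,\qquad f_\theta=|\Psi_\theta|^2 .
\]
Under the prior $\mu$, the $\Theta_b$ are independent standard Gaussian vectors, independent of the sample. Call $\theta$ \emph{moderate} if $\|\Theta_b\|\le L$ for all $b$. This fails with probability at most $Ch^{-m}e^{-cL^2}=o(1/L)$.

We check that $f_\theta\in\mathcal F$ when $\theta$ is moderate. For each fixed $j$,
\begin{equation}\label{eq:G}
\|\nabla^jG_\theta\|\le C_j\,\eta L\,h^{1-j}=o(h^{s-1-j}).
\end{equation}
On the support of $G_\theta$ we have $\|\nabla^j\Psi_0\|\le C_jh^{1-j}$ for all $j\ge0$. By the Leibniz rule, $f_\theta-|\Psi_0|^2$ tends to $0$ in $C^s$, uniformly over moderate $\theta$.

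Now write $x=((1+w_1)\omega,w_2,\dots,w_k)$, with $|\omega|=1$ and $w=\Psi_0(x)$. For fixed $\omega$, the map $w\mapsto x$ is an isometry. In these coordinates $\Psi_\theta=w+G_\theta$, where $G_\theta$ is $\frac12$-Lipschitz and $|G_\theta|\le h$. So $\Psi_\theta$ has a unique zero $w(\omega)$. It is smooth in $\omega$, satisfies $|w(\omega)|\le h$, and $|\Psi_\theta(x)|\ge\frac12|w-w(\omega)|$. Thus $S$ is a smooth graph over $S_0$, and
\begin{equation}\label{eq:dist}
\tfrac12D(x)\le|\Psi_\theta(x)|\le2D(x).
\end{equation}
Conditions (i)--(iii) follow with $\rho=1/4$ and with $\lambda,M$ depending only on $d$ and $s$.

\subsection{Invisible directions}

Consider a cell $b$ and a moderate $\theta$. Let $x_b+hz_j$, $1\le j\le J_b$, be the samples in this cell. For $|z|\le1$ define
\[
\psi(z)=\frac{\Psi_\theta(x_b+hz)}h,\qquad a_j=\psi(z_j),\qquad\pi_b=\prod_j|a_j|,
\]
\[
\xi_b(z)=\max\big\{|V(z)|:\ V\in\cV,\ \|V\|\le1,\ \ps{a_j,V(z_j)}=0\text{ for all }j\big\}.
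\]
Clearly $\xi_b\le C$. By \eqref{eq:G}, $|\psi|\le2$ and $\|\psi\|_{C^J}\le C$ on the unit ball.

\begin{lemma}\label{lem:potapov}
Suppose that $J_b\le J$ and $|z|\le1$. Then $\xi_b(z)\ge c\prod_j|z-z_j|^{1/k}$. Moreover, $\xi_b(z)\ge c\prod_{j\ne i}|z-z_j|^{1/(k-1)}$ for every $i$.
\end{lemma}

\begin{proof}
We define $k\times k$ matrices with polynomial entries in $\zeta$, starting from $M_0=I$. Given $M_{j-1}$, choose a unit vector $u_j$ with $M_{j-1}(z_j)^\top a_j\in\bR u_j$. Choose also a unit vector $e_j\in\bR^d$ with $\ps{z-z_j,e_j}=|z-z_j|$. Let
\[
M_j(\zeta)=M_{j-1}(\zeta)\Big(I-u_ju_j^\top+\ps{\zeta-z_j,e_j}\,u_ju_j^\top\Big).
\]
Then $a_j^\top M_j(z_j)=0$, and this relation persists under further multiplications on the right. So each column $V$ of $M_{J_b}$ satisfies all the constraints $\ps{a_j,V(z_j)}=0$. It belongs to $\cV$ and has $\|V\|\le C$. Moreover
\[
\det M_{J_b}(z)=\prod_j|z-z_j|.
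\]
By Hadamard's inequality, some column has $|V(z)|^k\ge\prod_j|z-z_j|$. This is the first bound.

For the second, take a subspace of $\bR^k$ of dimension $k-1$ orthogonal to $a_i$. Maps with values in this subspace satisfy the $i$-th constraint. Repeat the construction in it, with the projections of the other vectors $a_j$.
\end{proof}

Let $\mathcal N$ be a maximal $ht$-separated subset of $S_0$, so that $|\mathcal N|\le C(ht)^{-m}$. To each $p\in\mathcal N$ assign a cell $b=b(p)$ with $|p-x_b|\le h/4$. Put $z_p=(p-x_b)/h$ and $\xi_p=\xi_b(z_p)$. Let $\cG$ be the event that $\theta$ is moderate, that $J_b\le J$ for all $b$, and that
\begin{equation}\label{eq:good}
\xi_p\ge tL^2\qquad\text{and}\qquad\xi_p^2\,\pi_{b(p)}\ge\eta tL\qquad\text{for all }p\in\mathcal N .
\end{equation}

\begin{lemma}\label{lem:good}
$\bP(\cG)\to1$.
\end{lemma}

\begin{proof}
Condition on a moderate $\theta$. Since $nh^d=n^{-\gamma}$, some cell has more than $J$ samples with probability at most $Ch^{-m}n^{-\gamma(J+1)}=o(1)$. For $j\le J$ and any symmetric function $F\ge0$ of $j$ points in the unit ball,
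\begin{equation}\label{eq:mecke}
\bE\big[\un_{\{J_b=j\}}F(z_1,\dots,z_j)\big]\le(n\|q_0\|_\infty h^d)^j\int F\le\int F .
\end{equation}

\emph{First inequality in \eqref{eq:good}.} For $\beta<d$, the function $|z-z_p|^{-\beta}$ has bounded integral over the unit ball. By Lemma~\ref{lem:potapov}, \eqref{eq:mecke} and Markov's inequality,
\[
\bP\big(\xi_p<tL^2,\ J_{b(p)}\le J\big)\le C_\beta(tL^2)^{k\beta}.
\]
Since $(ht)^{-m}t^{kd}=h^\gamma$, the sum over $p$ tends to $0$ if $\beta$ is close enough to $d$.

\emph{Second inequality in \eqref{eq:good}.} Let $\Pi$ be the orthogonal projection onto the tangent space of $S_0$ at $x_b$. By \eqref{eq:G}, the differential of $z\mapsto(\Pi z,\psi(z))$ is uniformly within $o(1)$ of a fixed isometry. This map is thus a bi-Lipschitz change of variables on the unit ball. As $|z-z'|\ge|\Pi z-\Pi z'|$, we obtain
\begin{equation}\label{eq:int}
\sup_{|z'|\le1}\int_{|z|\le1}|\psi(z)|^{-\beta}\,|z-z'|^{-\beta'}\,dz\le C_{\beta,\beta'}
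\qquad(0\le\beta<k,\ 0\le\beta'<m).
\end{equation}
Note also that $h^{-m}\delta^k=h^\gamma$. We distinguish two cases.

Suppose that $m\ge2k/(k-1)$. Let
\[
Z_b=\min_i\ |a_i|\prod_{j\ne i}|a_j|\,|z_j-z_i|^{2/(k-1)},
\]
with $Z_b=1$ for an empty cell. If $z_i$ is the sample of the cell nearest to $z_p$, then $|z_p-z_j|\ge|z_j-z_i|/2$ for all $j$. So Lemma~\ref{lem:potapov} gives $\xi_p^2\pi_b\ge cZ_b$ for $b=b(p)$. Let $\beta<k$. Bound $Z_b^{-\beta}$ by a sum over $i$, and integrate first in the variables $z_j$, $j\ne i$, and then in $z_i$. By \eqref{eq:mecke} and \eqref{eq:int} with $\beta'=2\beta/(k-1)<m$, we get $\bE[Z_b^{-\beta}\un_{\{J_b\le J\}}]\le C_\beta$. Taking $\beta$ close to $k$ and summing over the cells shows that $\min_bZ_b\ge\delta L^2$ with probability tending to $1$. Since $\delta\ge\eta t$, the claim follows.

Suppose now that $m<2k/(k-1)$, so that $m\le3$. The same argument with $\beta'=0$ shows that $\min_b\pi_b\ge\delta$ with probability tending to $1$. Since $kd-m\ge4+m$,
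\[
\frac{m+\gamma}k+\frac{m+\gamma}{kd-m}\le\frac32+\frac37+\gamma<s-2+\gamma .
\]
Hence $t\delta\ge\eta$. Together with the first inequality, this gives $\xi_p^2\pi_{b(p)}\ge t^2L^4\delta\ge\eta tL$.
\end{proof}

To pass from first-order to exact invisibility, we need interpolation that stays bounded when the nodes cluster.

\begin{lemma}\label{lem:kergin}
For any $j\le J$ points of the unit ball, there is a linear operator $\mathcal I$, from $C^J$ functions on the closed ball to polynomials of degree less than $j$, such that $\mathcal Ig=g$ at these points and $\|\mathcal Ig\|\le C\|g\|_{C^J}$. The constant does not depend on the points.
\end{lemma}

\begin{proof}
We prove the statement with $C^j$ in place of $C^J$, by induction on $j$. For $j=0$ take $\mathcal I=0$. For $j\ge1$, write
\[
g(z)=g(z_1)+\sum_{l=1}^d(z-z_1)_l\,g_l(z),\qquad g_l(z)=\int_0^1\partial_lg\big(z_1+\tau(z-z_1)\big)\,d\tau .
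\]
We have $\|g_l\|_{C^{j-1}}\le\|g\|_{C^j}$. Replace each $g_l$ by its interpolant at $z_2,\dots,z_j$.
\end{proof}

\subsection{End of the proof}

Fix the sample points and the randomness of the estimator. Its output $\hat x$ then depends on $\theta$ only through the values $f_\theta(X^i)$. The same is true of $p(\theta)$, the point of $\mathcal N$ nearest to $\hat x$, with ties broken by a fixed rule. Define the success set
\[
\cS=\{\theta:\ |\Psi_\theta(\hat x)|\le2\varepsilon\}.
\]
We claim that
\begin{equation}\label{eq:transport}
\mu(\cG\cap\cS)\le CL\,\mu(\cS^c).
\end{equation}

Give each $\theta\in\cG\cap\cS$ the label $(p,\sigma)$, where $p=p(\theta)$ and $\sigma$ is the integer power of $2$ such that $t/2<\sigma\xi_p\le t$. By \eqref{eq:good}, $ct\le\sigma\le L^{-2}$, so $\sigma$ takes at most $CL$ values.

Fix a label $(p,\sigma)$ and let $b=b(p)$. Fix the blocks $\Theta_{b'}$ for $b'\ne b$, and fix a cube $Q$ of the grid of side $\sigma$ in $\cV$. Let $Q^*$ be the closed $2\sigma$-neighborhood of $Q$. Define
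\[
A=\{\Theta_b\in Q:\ \theta\in\cG\cap\cS\text{ has label }(p,\sigma)\},\qquad
A'=\{\Theta_b\in Q^*:\ \theta\notin\cS,\ p(\theta)=p\}.
\]
We will show that
\begin{equation}\label{eq:slice}
\mu_b(A)\le C\mu_b(A'),
\end{equation}
where $\mu_b$ is the law of $\Theta_b$. This implies \eqref{eq:transport}. Indeed, sum over $Q$, using the bounded overlap of the sets $Q^*$, and integrate over the other blocks. Then sum over $\sigma$, and finally over $p$, using that the events $\{p(\theta)=p\}$ are disjoint.

We may assume that $A$ contains a point $\bar\Theta$. Below, $\psi$, $a_j$, $\pi=\pi_b$ and $\xi=\xi_p$ are evaluated at $\Theta_b=\bar\Theta$, and $V_0$ attains the maximum that defines $\xi$. By \eqref{eq:good}, no $a_j$ vanishes.

\paragraph{Step 1: linearizing the data.} Let
\[
g_j=1-\frac{\ps{\psi,a_j}}{|a_j|^2},\qquad W=\sum_j\frac{a_j}{|a_j|^2}\prod_{i<j}g_i .
\]
The sum telescopes to give $\ps{\psi,W}=1-\prod_jg_j$. Since $g_j(z_j)=0$, we have $\ps{a_j,W(z_j)}=1$ for all $j$. Since $|a_j|\le2$ and $\|g_j\|_{C^J}\le C/|a_j|$, we also have $\|W\|_{C^J}\le C/\pi$. Apply Lemma~\ref{lem:kergin} componentwise, with nodes $z_j$, and define $N:\cV\to\cV$ by
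\[
N(V)=V+\tfrac\eta2\,\mathcal I\big(\chi|V|^2W\big).
\]
When $\Theta_b=\bar\Theta+V$, the values observed in the cell are given by
\begin{equation}\label{eq:data}
h^{-2}f_\theta(x_b+hz_j)=|a_j+\eta\chi(z_j)V(z_j)|^2=|a_j|^2+2\eta\chi(z_j)\ps{a_j,N(V)(z_j)} .
\end{equation}
The other observed values do not depend on $V$.

\paragraph{Step 2: a map that preserves the data.} The map $N-\mathrm{id}$ is quadratic. On the ball $\|V\|\le(\sqrt{\dim\cV}+3)\sigma$, its differential has norm at most
\begin{equation}\label{eq:lip}
\frac{C\eta\sigma}{\pi}\le\frac{C\eta t}{\xi\pi}\le\frac{C\xi}L=o(1),
\end{equation}
by \eqref{eq:good}. By the contraction principle, for each $V\in Q-\bar\Theta$ there is a unique $U=U(V)$ such that
\[
\|U\|\le2\sigma,\qquad N(V+U)=N(V)+\sigma V_0 .
\]
Define $\Phi:Q\to Q^*$ by $\Phi(\bar\Theta+V)=\bar\Theta+V+U(V)$. By \eqref{eq:lip}, $\Phi$ is injective and $C^1$, with Jacobian $1+o(1)$, and
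\begin{equation}\label{eq:U}
\|U-\sigma V_0\|\le C\sigma\xi/L=o(t).
\end{equation}
Since $\ps{a_j,V_0(z_j)}=0$, identity \eqref{eq:data} shows that $\Phi$ changes no observed value. It therefore changes neither $\hat x$ nor $p(\theta)$.

\paragraph{Step 3: the map turns success into failure.} Let $\Theta_b\in A$. By \eqref{eq:G} and \eqref{eq:small},
\[
\operatorname{dist}(\hat x,S_0)=|\Psi_0(\hat x)|\le2\varepsilon+Ch\eta L=o(ht).
\]
Hence $\hat z=(\hat x-x_b)/h$ satisfies $|\hat z-z_p|\le2t$, and in particular $\chi(\hat z)=1$. By \eqref{eq:U},
\[
|U(\hat z)|\ge\sigma|V_0(z_p)|-C\sigma t-o(t)=\sigma\xi-o(t)\ge t/4 .
\]
So $\Phi$ moves $\Psi_\theta(\hat x)$ by at least $h\eta t/4=5\varepsilon$, and the new parameter lies outside $\cS$. Thus $\Phi(A)\subset A'$.

On $A$ we have $\|\Theta_b\|\le L$ and $\|U\|\le2L^{-2}$, so $\Phi$ changes the Gaussian density by a factor $1+o(1)$. The change of variables formula now gives \eqref{eq:slice}.

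\paragraph{Conclusion.} Average \eqref{eq:transport} over the sample and the randomness of the estimator. By Lemma~\ref{lem:good},
\[
1-o(1)\le\bP(\cG)\le(1+CL)\,\bP(\cS^c).
\]
Parameters that are not moderate have probability $o(1/L)$. Hence there is a moderate $\theta$ for which $|\Psi_\theta(\hat x)|>2\varepsilon$ with probability at least $c/L$. For this $\theta$ we have $f_\theta\in\mathcal F$, and \eqref{eq:dist} gives \eqref{eq:goal}. \qed

\section{Proofs of Lemmas~\ref{lem:geom}, \ref{lem:best} and~\ref{lem:fit}}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:geom}]
Let $x^*\in S$ be nearest to $x$, and let $v=x-x^*$. The first bound follows from $\nabla f(x^*)=0$ and (ii). Expanding $f$ and $\nabla f$ at $x^*$ and using (i), we find
\[
\ps{\nabla f(x),v}\ge2(f(x)-f^*)-C|v|^3\ge2\lambda|v|^2-C|v|^3 .
\]
This gives the gradient bound for small $|v|$.

Now let $x\in S$. As $\nabla f$ vanishes on $S$, the symmetric matrix $\nabla^2f(x)$ vanishes on the tangent space, so its range lies in the normal space. For a unit normal vector $e$ we have $D(x+\tau e)=\tau+o(\tau)$ as $\tau\downarrow0$. Then (i) gives $\ps{e,\nabla^2f(x)e}\ge2\lambda$.
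\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:best}]
Let $\tau'=\tau\sqrt{\lambda/M}$. By (iii), the tube $\{D\le\tau'\}$ contains at least $\lambda\tau'^{-m}$ disjoint balls of radius $\tau'$. Its $q_0$-mass is therefore at least $c\tau^k$. If it contains a sample, then $f(\xrs)-f^*\le\lambda\tau^2$, and (i) gives $D(\xrs)\le\tau$. This proves the first inequality.

For the second, bound the maximum by a sum. In the $i$-th term, use that the other $n-1$ samples avoid the tube, an event independent of $X^i$. The last claim follows by integrating the first inequality up to $\rho/2$ and applying the second at $\tau=\rho/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fit}]
Let $U$ be a polynomial of degree at most $s-1$, and let $\|U\|_\infty$ be its supremum norm on the cube. Markov's inequality for polynomials, applied in each coordinate, gives $|\partial_iU|\le(s-1)^2\|U\|_\infty/h$ on the cube. Within a subcube, $U$ thus varies by at most $2d(s-1)^2\|U\|_\infty/K=\|U\|_\infty/2$. It follows that $\|U\|_\infty$ is at most twice the maximum of $|U|$ over the retained samples. In particular, the least-squares fit $P=P_{x,h}$ is unique.

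Let $T$ be the Taylor polynomial of $f$ at $x$, of degree $s-1$. On the retained samples, $P-T$ is an orthogonal projection of $f-T$, and $|f-T|\le Ch^s$. Hence $\|P-T\|_\infty\le Ch^s$. After rescaling, equivalence of norms shows that the coefficients of degree $i$ of $P-T$, in powers of $z-x$, are at most $Ch^{s-i}$. Therefore
\[
\|\nabla^j(P-T)(z)\|\le C\sum_{i=j}^{s-1}h^{s-i}|z-x|^{i-j}\le C(h+|z-x|)^{s-j}.
\]
It remains to add Taylor's bound $\|\nabla^j(T-f)(z)\|\le C|z-x|^{s-j}$.
\end{proof}

\end{document}
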